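# Orbital MCMC Samples Every Unimodal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital MCMC turns optimization trajectories into exact Markov kernels, but the benefit of contracting the state space has remained unclear. We show that contraction carries a chain across first-order phase transitions, where volume-preserving kernels need exponential time even with tempering. The main tool is a non-asymptotic adiabatic theorem: one slowly damped randomized trajectory samples the energy levels it passes, and its running time measures their volumes. Arranging such trajectories in a tree, we obtain an exact kernel with a constant spectral gap for quasi-concave densities on convex bodies in $\mathbb R^d$, with no assumption of smoothness or isoperimetry. Sampling and integration then cost $\tilde O(d)$ relaxation times of log-concave chains, as many as annealing spends on the volume of one convex body. Nested sampling uses order $d^2$, and we prove that this is unavoidable for methods that see only the energies of level-set samples.

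## 1 Introduction

An optimizer can descend any unimodal landscape, while a sampler may be stuck in the same landscape for an exponentially long time. The mass of a unimodal density can be split between a narrow spike and a wide slab, and the states in between can be exponentially rare. Such first-order phase transitions defeat local chains (Bandeira et al., 2023) and tempering (Woodard et al., 2009).

Neklyudov and Welling (2020) proposed a kernel that follows an optimizer and selects a state from its whole weighted orbit. They proved that the target is preserved, but gave no rate of convergence. A contracting orbit passes through rare energy levels without having to accept them. This suggests that such kernels could sample wherever an optimizer can descend.

We prove that this holds for unimodal densities, provided the orbits are randomized. We first show that slow friction produces correct weights on a single orbit. The resulting kernel has a spectral gap that is governed by mixing *within* energy levels, however high the free energy barriers between them (Section 3). We then use momentum and branching orbits to treat every unimodal density at a cost of $\tilde O(d)$ relaxation times (Section 4). This main result, Theorem 4, is a quadratic improvement on the methods known to us. Finally, we prove lower bounds for volume-preserving kernels and level-set methods (Section 5).

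## 2 Background

Throughout, $c$ and $C$ denote positive universal constants. A kernel with invariant law $p$ has Dirichlet form $\mathcal E(f)=\frac12\mathbb E(f(x)-f(x'))^2$, where $x\sim p$ and $x'$ is the next state. Its *gap* is $\inf_f\mathcal E(f)/\mathrm{Var}_pf$. Its *absolute gap* is one minus its norm on the mean-zero functions in $L^2(p)$.

### 2.1 Sampling along orbits

Given a diffeomorphism $\phi$, the orbital kernel refreshes the auxiliary variables in a state $z$. It then moves to $\phi^i(z)$ with probability proportional to $p(\phi^i(z))\,|\partial\phi^i/\partial z|$. In the Opt-HMC algorithm of Neklyudov and Welling, $\phi$ is a leapfrog step with friction, whose Jacobian is constant.

Rotskoff and Vanden-Eijnden (2019) had used damped Hamiltonian orbits to estimate phase-space volumes. They argued by averaging that in a single well one trajectory suffices as the friction vanishes. Thin et al. (2021) built further samplers from these orbits, with bounds in terms of moments of the importance weights. Our Theorem 1 is a quantitative form of the one-trajectory prediction for a randomized dynamics. That dynamics is a version of microcanonical annealing (Creutz, 1983; Barnard, 1989). Its exact weights are of the kind found by Crooks (1999), Neal (2001) and Adib (2005).

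### 2.2 Unimodal targets

We call a density *unimodal* if it is quasi-concave, that is, if its superlevel sets are convex. Chandrasekaran et al. (2009) showed that convexity conditions imply isoperimetry for $-1/(d-1)$-concave densities and no further. Guarantees under functional inequalities, such as those of Guo et al. (2026), therefore do not cover the unimodal class. The gap bound of Natarovskii et al. (2021) for slice sampling also needs a condition on the volumes of the level sets.

Approximate sampling in polynomial time is possible by estimating those volumes one after another. This is the approach of nested sampling (Skilling, 2006) and of Foster and Jensen (2012); see Yallup (2026) for a recent variant. The volume halves on the order of $d$ times, and each ratio needs on the order of $d$ samples, which makes $d^2$ in total. For a *single* convex body, annealing needs only $\tilde O(d)$ log-concave samples (Lovász and Vempala, 2006b). Applying it to each level separately costs $\tilde O(d^2)$ again.

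## 3 Adiabatic orbital kernel

### 3.1 Derivation of the weights

Let $\rho$ be a finite measure on a standard Borel space, let $U\ge0$, and let $p\propto e^{-U}\rho$. Fix $a\ge1$ and add a kinetic energy $k>0$:
$$z=(x,k),\qquad H(z)=U(x)+k,\qquad \lambda(dz)=\rho(dx)\,ak^{a-1}dk .$$
For a momentum $v\in\mathbb R^{2a}$ and $k=|v|^2/2$, the measure $\lambda$ is proportional to phase-space volume. The extended target $e^{-H}\lambda/Z$ equals $p\otimes\mathrm{Gamma}(a,1)$. Define
$$W(E)=\lambda\{H<E\}=\int(E-U)_+^a\,d\rho,\qquad S=\log W,$$
and two probability measures on the shell $\{H=E\}$, which we parametrize by $x$:
$$\mu_E\propto(E-U)^{a-1}\mathbf 1_{U<E}\,\rho,\qquad \nu_E\propto(E-U)_+^a\,\rho .$$
Then $\lambda=\int\mu_E\,W'(E)\,dE$. The mean kinetic energy on a shell is $\bar k(E)=\mu_E(k)=aW(E)/W'(E)$, and $d\nu_E/d\mu_E=k/\bar k$.

Let $P_E$ be a measurable family of kernels on $\{U<E\}$, with $P_E$ reversible for $\mu_E$. The *cooling process* with friction $\eta>0$ has two parts.

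- At the times of a rate-one Poisson process it makes a *move*: $x$ jumps according to $P_H$, and $k$ is adjusted to keep $H$ fixed.
- Between moves, $x$ is constant and $\dot k=-\eta k/a$.

The *heating process* uses $-\eta$ in place of $\eta$.

For $a=d/2$, a move may randomize the direction of $v$ and then follow Hamiltonian flow. This gives a randomized form of the dynamics in Opt-HMC. For $a=1$, a move is a random walk in a sublevel set of $U$.

Friction contracts $\lambda$ at rate $\eta$, and moves preserve it. The orbital weights are therefore
$$w_t=e^{-H(z_t)-\eta t}.\tag{1}$$

Let $\mathbb L$ be the $\sigma$-finite law of the cooling process with $z_0\sim\lambda$. Fix a level $E_+$, and let $\mathbb Q$ be the law of the process started on that shell from $\nu_{E_+}$. Write $T_E$ for the time at which $H=E$, and put
$$A_E=e^{-\eta T_E}\,W(E_+)/W(E).$$

**Lemma 1 (Crossings).**

(i) *Under $\mathbb L$, the state $z_u$ has law $e^{\eta u}\lambda$. Given $z_u$, the future is a cooling process, and the past read backward is an independent heating process.*

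(ii) *Under $\mathbb L$, on $\{0<T_E<\infty\}$, the pair $(T_E,x_{T_E})$ has law $\eta e^{\eta t}dt\otimes W(E)\nu_E$.*

(iii) *For $E<E_+$, let $\mathsf P^{\downarrow}_x(dx',dt)$ be the law of the endpoint and duration of cooling from level $E_+$ to level $E$. Let $\mathsf P^{\uparrow}_{x'}(dx,dt)$ be the same for heating from $E$ to $E_+$. Then*
$$e^{-\eta t}(E_+-U(x))_+^a\,\rho(dx)\,\mathsf P^{\downarrow}_x(dx',dt)=(E-U(x'))_+^a\,\rho(dx')\,\mathsf P^{\uparrow}_{x'}(dx,dt).\tag{2}$$
*Moreover, for every $\psi\ge0$,*
$$\mathbb E_{\mathbb Q}[A_E\,\psi(x_{T_E})]=\nu_E(\psi).\tag{3}$$

(iv) *Under $\mathbb Q$, the state at an independent exponential time of rate $\eta$ has law $\mathbf 1_{H<E_+}\lambda/W(E_+)$.*

*Proof.* See Appendix A.1.

### 3.2 One orbit suffices

By (3), $A_E$ is an importance weight with mean one. We need it to be close to one. Between moves,
$$\tfrac{d}{dt}S(H(z_t))=-\eta\,k_t/\bar k(H(z_t)).\tag{4}$$
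If the moves average out the ratio $k/\bar k$, then $S$ decreases at rate $\eta$, which means $A_E\approx1$.

To quantify this, fix a window $I=[E_-,E_+]$ with $W(E_-)>0$, and let $D=S(E_+)-S(E_-)$. Assume that for some $\delta\in(0,1]$ and almost every $E\in I$,
$$\mathrm{gap}(P_E)\ge\delta,\qquad \mathrm{Var}_{\mu_E}(k/\bar k)\le\sigma^2 .\tag{5}$$
The relevant small parameter is
$$\alpha=\eta\,\bigl(1+\sigma^2(D+1)\bigr)/\delta .$$

**Theorem 1 (Adiabatic theorem).** *Assume (5) and $\alpha\le1/9$. Then $\mathbb E_{\mathbb Q}T_{E_-}\le(D+2)/\eta$, and for every $E\in I$,*
$$\|\mathrm{Law}(x_{T_E})-\nu_E\|_{TV}\le\mathbb E_{\mathbb Q}(1-A_E)_+=\tfrac12\mathbb E_{\mathbb Q}|A_E-1|\le3\alpha^{1/3}.$$

*Proof.* See Appendix A.2.

No regularity of $P_E$ in $E$ is required. The proof is an optimization argument. The constant Jacobian limits how fast the energy can fall, and a run that nearly attains this limit must fill the sublevel set almost uniformly. We bound the lag behind the limit by the entropy produced, and the entropy produced by the lag.

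For convex potentials, momentum makes $\sigma$ small.

**Lemma 2 (Convex potentials).** *If $\rho$ is Lebesgue measure on a convex body and $U$ is convex, the second condition in (5) holds with $\sigma^2=1/a$.*

*Proof.* By Prékopa's theorem, $\widetilde W(E)=\int(E-U)_+^{a+1}d\rho$ is log-concave. Since $\widetilde W'=(a+1)W$, this gives $\widetilde WW'\le(a+1)W^2$ almost everywhere. Hence $\mu_E(k^2)/\bar k^2=\widetilde WW'/(aW^2)\le1+1/a$. ∎

### 3.3 Practical algorithm

We keep a stretch of the orbit of fixed length and place the current state uniformly within it. The offset plays the role of the direction variable in the periodic kernel of Neklyudov and Welling, so truncation causes no bias.

> **Algorithm 1 (adiabatic orbital kernel).** Given $x$ and a length $L$:
> 1. Draw $k\sim\mathrm{Gamma}(a,1)$ and $u\sim\mathrm{Uniform}[0,L]$. Set $z_u=(x,k)$.
> 2. Generate $(z_t)_{u\le t\le L}$ by cooling. Generate $(z_t)_{0\le t\le u}$ backward by heating.
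> 3. Draw $t\in[0,L]$ with density proportional to (1), and return $x_t$.

From any starting point, an iteration makes $\mathrm{Poisson}(L)$ moves. It never estimates a volume.

**Theorem 2 (Spectral gap).** *Algorithm 1 is reversible for $p$. Assume (5), $\alpha\le48^{-3}$, $\eta\le a/E_+$ and $L\ge16(D+2)/\eta$. Let $\gamma=\inf_x\mathbb P(U(x)+k\in I)$, where $k\sim\mathrm{Gamma}(a,1)$. Then the gap is at least*
$$c\,\gamma\,\delta/(1+\sigma^2).$$

*Proof.* See Appendix A.3.

For example, if $a=1$, $0\le U\le m$ with $m\ge1$, and $I=[1,m+2]$, then $\gamma\ge1/5$. The law of the energy under $p$ may have any number of peaks, separated by exponentially deep valleys.

## 4 Branching orbital kernel

A single orbit has two limitations. With $a=1$ it takes order $D^2$ moves, and $\sigma$ can be huge near a plateau of $U$. Lemma 2 removes both problems for convex $U$, because $a\asymp D$ allows constant friction. For a unimodal target, however, $\mu_E$ need not be log-concave when $a>1$. We therefore connect the level sets by many runs, each on its own convex potential.

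**Setting.** Let $\mathbb B(r)$ be the ball of radius $r$ about the origin, and let $R\ge2r$. Let $K$ be a convex body with $\mathbb B(r)\subset K\subset\mathbb B(R)\subset\mathbb R^d$. The target is $p\propto e^{-U}$, where:

- $U:K\to[0,m]$ has closed convex sublevel sets, and $m$ is a positive integer;
- $U\le1$ on $\mathbb B(r)$.

Write $\Omega_j=\{U\le j\}$ and $D_0=d\log(R/r)$. For $\varepsilon\le1/2$, the notation $\tilde O$ hides powers of $\ell=\log(mdR/(r\varepsilon))$.

The bound on $U$ is no restriction for approximate sampling. Discarding $\{U>1+D_0+\log(1/\varepsilon)\}$ loses mass at most $\varepsilon$, so one can take $m=\tilde O(d)$.

In this section a *move* is one step of a reversible kernel with absolute gap at least $1/2$ for a log-concave law. Counting moves thus counts relaxation times.

**The tree.** A *ladder* is a sequence of convex bodies $\mathbb B(R)=K_0\supset\dots\supset K_n=\Omega_1$ that includes every $\Omega_j$ and whose volumes satisfy $V_{i-1}\le e^2V_i$.

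Let $a_i$ be the largest power of two dividing $i$, and call $i-a_i$ the parent of $i$. This is the tree of Fenwick (1994). Its depth is at most $\Delta=\lceil\log_2(n+1)\rceil$, and $\sum_ia_i\le n\Delta$. Errors accumulate along only $\Delta$ edges, and momentum lets us cross the edge into $i$ in about $a_i$ moves.

Fix $\theta\in(0,1)$ and put $\zeta=\theta/(28\Delta)$. On the edge into $i$, we use the process of Section 3 with $a=a_i$ and with $\rho$ equal to Lebesgue measure on $K_{i-a}$. Its potential is $G=(\|x\|_{K_i}-1)_+$, where $\|\cdot\|_{K_i}$ is the gauge of $K_i$. The parameters are
$$E_+=\frac{aR}{r\zeta},\qquad E_-=\frac\zeta d,\qquad \Lambda=4+\log\frac{E_+}{E_-},\qquad \eta=\frac{\zeta^3}{2\Lambda}.$$
A run that lasts longer than $2a\Lambda/\eta$ is stopped and fails.

- A *forward run* from $x\in K_{i-a}$ survives with probability $(1-G(x)/E_+)^a$ and then cools from $E_+$ to $E_-$. It succeeds if it ends in $K_i$ in time.
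- A *backward run* from $x'\in K_i$ heats from $E_-$ to $E_+$.

A successful run of duration $T$ gives its edge the weight $(E_+/E_-)^ae^{-\eta T}$. A failed forward run gives weight zero, and the subtree below it is dropped. Let $x_i$ be the point at node $i$. Let $\hat V_i$ be $V_0$ times the product of the edge weights from the root to $i$.

**Theorem 3 (All volumes from one tree).** *Grow the tree by forward runs from a uniform point of $K_0$. Then for every $i$ and every $\psi\ge0$,*
$$\mathbb E[\hat V_i\,\psi(x_i)]\le\int_{K_i}\psi,\qquad \mathbb E|\hat V_i/V_i-1|\le\theta .$$
*The time limits of all the runs add up to at most $Cn\Delta^4\theta^{-3}\log^2\bigl(ndR/(r\theta)\bigr)$.*

*Proof.* See Appendix A.4.

### 4.1 Practical algorithm

Round $U$ up to $\tilde U=\max(1,\lceil U\rceil)$. Then $e^{-\tilde U}=\sum_ib_i\mathbf 1_{K_i}$ with explicit $b_i\ge0$, and $h=e^{\tilde U-U}$ takes values in $[1,e]$. To get an exact kernel, we grow the tree from the current state and treat it as the orbit. Selection from a tree of proposals also appears in Luo and Tjelmeland (2019).

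> **Algorithm 2 (branching orbital kernel).** Given $x$, draw $i$ with probability proportional to $b_i\mathbf 1_{K_i}(x)$. Then do one of the following, each with probability $1/2$.
> - *Local step.* Propose $x'$ by one move for the uniform law on $K_i$. Accept it with probability $\min\{1,h(x')/h(x)\}$.
> - *Orbital step*, with $\theta=1/8$. Set $x_i=x$ and make backward runs from $i$ to the root. If one fails, return $x$. Otherwise make forward runs on all other edges, and return $x_j$ with probability proportional to $b_jh(x_j)\hat V_j$.

**Theorem 4 (Unimodal targets).** *With probability at least $1-\varepsilon$, a ladder with $n=O(m+D_0)$ can be built in $\tilde O(m+d)$ moves. Given this ladder, the following hold, with costs in expectation.*

(a) *Algorithm 2 is reversible for $p$ and has absolute gap at least $c$. From every starting point, an iteration takes $\tilde O(m+d)$ moves.*

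(b) *A sample within total variation $\varepsilon$ of $p$ takes $\tilde O(m+d)$ moves, without a warm start.*

(c) *The integral of $e^{-U}$ and the volumes of all the $\Omega_j$ can be estimated within factors $1\pm\varepsilon$, with probability $1-\varepsilon$, in $\tilde O((m+d)\varepsilon^{-3})$ moves.*

(d) *Suppose each $\Omega_j$ lies between two balls about the origin whose radii have ratio $\kappa$; one can always take $\kappa=R/r$. Then each move can be implemented by $\tilde O(\kappa^2(m+d)^2)$ hit-and-run steps.*

*Proof.* See Appendix A.5.

Sampling thus takes $\tilde O(\kappa^2d^3)$ hit-and-run steps. The level-by-level approach with the same walk takes $\tilde O(\kappa^2d^4)$.

## 5 Comparison with other samplers

We compare methods on a target with two phases. On the unit ball, put $s=d\log(e|x|)$ and
$$U=\max\{0,\ \min\{2s,\ (2s+d)/3\}\}.$$
The function $u\mapsto\log\mathrm{vol}\{U\le u\}$ has slope $1/2$ on $(0,d/2)$ and slope $3/2$ on $(d/2,d)$. The mass of $\{U>d/2\}$ under $p$ tends to $3/5$ as $d\to\infty$.

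Take $a=1$ and $I=[1,d+2]$, so that $D\le Cd$. For $E\in I$ we have $\mu_E(k>t)\le e^{1-t/2}$, and $\mu_E(k>t)\ge e^{-3t/2}$ when $t<1$. Hence $\sigma\le C$. By Theorem 2, Algorithm 1 has a constant gap with $O(d^2)$ moves per iteration.

Call a kernel *volume-preserving of size $N$* if it works as follows. It draws $v\sim\mathcal N(0,I_d)$ and selects among the images of $(x,v)$ under $N$ fixed volume-preserving bijections, by any rule that preserves the extended target. This covers HMC, NUTS and the periodic Orbital-HMC of Neklyudov and Welling.

**Proposition 1 (Volume-preserving kernels).** *Let $\beta\in[0,1]$. For any volume-preserving kernel of size $N$ with target proportional to $e^{-\beta U}$, the stationary probability of a step from $\{U\le d/2\}$ to $\{U>d/2\}$ is at most $CNe^{-cd}$.*

At $\beta=1$ the gap is therefore at most $CNe^{-cd}$. Changing temperatures or swapping replicas does not alter the number of replicas in $\{U\le d/2\}$. So tempering with such kernels over polynomially many, equally weighted temperatures is also exponentially slow, as in Woodard et al. (2009).

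A *level-set method* adaptively chooses levels $E$ and draws fresh uniform points from $\{U\le E\}$. It observes only their energies, and it outputs one of the points. Ideal nested sampling and slice sampling are examples. So is Algorithm 1 with $a=1$ and independent draws as moves.

**Proposition 2 (Level-set methods).** *Let $p'$ be the radial target on the unit ball obtained by raising both slopes by $1/d$. For large $d$, a level-set method that samples both $p$ and $p'$ within total variation $1/20$ needs at least $d^2/100$ draws.*

*Proof of both propositions.* See Appendix A.6.

The uniform law on the ball has density at most $5$ with respect to $p$. Started from it, Algorithm 1 reaches any fixed accuracy in $O(1)$ iterations, and the same holds for $p'$. Its cost is thus optimal among level-set methods.

| Method | Cost on the two-phase target |
|---|---|
| HMC, NUTS, Orbital-HMC, with or without tempering | $e^{\Omega(d)}$ steps |
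| Level-set methods | $\Omega(d^2)$ draws |
| Algorithm 1 | $O(d^2)$ moves |
| Algorithm 2 | $\tilde O(d)$ moves |

## 6 Conclusion

Contracting orbits let an exact Markov chain cross free energy barriers. With momentum and branching, they sample any unimodal density in $\tilde O(d)$ relaxation times. Our proofs rely on random moves within energy shells, so they say nothing about fully deterministic Opt-HMC. We have not optimized the logarithmic factors or used rounding to remove $\kappa$.

## A Proofs

### A.1 Crossings

Let $\Phi_t(x,k)=(x,ke^{-\eta t/a})$ be the friction flow. It pushes $\lambda$ forward to $e^{\eta t}\lambda$. A move is reversible for $\lambda=\int\mu_EW'(E)\,dE$. Conditioning on the move times and reversing each step proves (i).

For (ii), condition again on the move times, and let $[s,t]$ contain no move. Put $k_0=(E-U(x))_+$. The path crosses $E$ during $[s,t]$ at position $x$ exactly when $k_0\le k_s\le k_0e^{\eta(t-s)/a}$. Since $z_s$ has conditional law $e^{\eta s}\lambda$, this event has measure $(e^{\eta t}-e^{\eta s})k_0^a\,\rho(dx)$. This proves (ii).

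For (iii), consider the paths on $[0,L]$ that cross $E_+$ at time $s$ and position $x$, and cross $E$ at time $s+t$ and position $x'$. We compute their $\mathbb L$-measure in two ways.

- By (ii) and the strong Markov property at the first crossing, it is $\eta e^{\eta(s+t)}ds$ times the left side of (2).
- By (i), the path read backward from $L$ is a heating process. Using (ii) and the strong Markov property at its crossing of $E$, we get the same factor times the right side of (2).

Since $L$ is arbitrary, (2) follows.

Suppose that heating from $\nu_E$ never reaches $E_+$ with probability $q$. Then the paths with $H(z_0)<E_+$ have measure at least $q(e^{\eta L}-1)W(E)$ for every $L$. Their measure is $W(E_+)<\infty$, so $q=0$. Taking the $x'$-marginal of (2) now gives (3).

For (iv), substitute $dt=a\,|dE|/(\eta k)$ and apply (3). For $\varphi\ge0$,
$$\eta W(E_+)\,\mathbb E_{\mathbb Q}\int_0^\infty e^{-\eta t}\varphi(z_t)\,dt=\int_0^{E_+}W(E)\,\nu_E(a\varphi/k)\,dE=\int_{H<E_+}\varphi\,d\lambda .\qquad∎$$

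### A.2 Adiabatic theorem

Moves at levels $E\le E_-$ do not affect the statement, so we replace them by the identity. We first start the process from $\mathbf 1_{H<E_+}\lambda/W(E_+)$.

**The lag.** Define
$$\mathsf s(z)=\begin{cases}S(H(z)),&H(z)\ge E_-,\\ S(E_-)+a\log\dfrac{k}{E_--U(x)},&H(z)<E_-.\end{cases}$$
Then $\lambda\{\mathsf s<u\}=e^u$ for every real $u$. Put
$$M_t(z)=\mathsf s(z)-S(E_+)+\eta t,\qquad \lambda_t=e^{\eta t}\lambda/W(E_+).$$
Under $\lambda_t$, the function $M_t$ has law $e^u\,du$. By Lemma 1(i), the state $z_t$ has a density $g_t$ with respect to $\lambda_t$, and $0\le g_t\le1$. Define
$$B_t=1+\mathbb EM_t(z_t),\qquad \Sigma_t=-\int g_t\log g_t\,d\lambda_t,\qquad q_t=\mathbb P(M_t(z_t)>0).$$
All three vanish at $t=0$.

**The lag controls the entropy.** We drop the index $t$. We have
$$B=\int|M|\,\bigl|g-\mathbf 1_{M<0}\bigr|\,d\lambda_t,\qquad q=\int_{M<0}(1-g)\,d\lambda_t .$$
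Hence $B\ge\mathbb EM_+$. Since $e^u\le1$ for $u<0$, we also get $B\ge q^2/2$.

On $\{M<0\}$ use $-g\log g\le1-g$. On $\{M>0\}$ use $-g\log g\le bMg+e^{-bM-1}$, with $b>1$. Together these give $\Sigma\le q+bB+1/(e(b-1))$. Optimizing over $b$,
$$\Sigma\le\sqrt{2B}+B+2\sqrt{B/e}\le B+3\sqrt B.\tag{6}$$

**Entropy production.** Let
$$J_t=\frac{e^{\eta t}}{W(E_+)}\int_I\mathrm{Var}_{\mu_E}(\sqrt{g_t})\,W'(E)\,dE .$$
The process $\Phi_{-t}(z_t)$ changes only by jumps. They occur at rate one, with kernels $P^t$ that are reversible for $\lambda_0$. Its density $\tilde g_t=g_t\circ\Phi_t$ therefore solves $\partial_t\tilde g_t=P^t\tilde g_t-\tilde g_t$. On bounded time intervals, it is supported in a set of finite measure.

Let $\mathcal E_t$ be the Dirichlet form of $P^t$. For $\epsilon>0$, the integral of $\epsilon\log\epsilon-(\tilde g_t+\epsilon)\log(\tilde g_t+\epsilon)$ has time derivative
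$$\mathcal E_t\bigl(\tilde g_t,\log(\tilde g_t+\epsilon)\bigr)\ge4\,\mathcal E_t\bigl(\sqrt{\tilde g_t+\epsilon}\bigr),$$
because $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$. Integrate in time and let $\epsilon\to0$, using dominated convergence and Fatou's lemma. The gap on each shell then gives
$$\Sigma_t\ge4\delta\int_0^tJ_u\,du.\tag{7}$$

**The entropy controls the lag.** The path $t\mapsto M_t(z_t)$ is continuous. By (4), its derivative is $\eta\xi(z_t)$, where $\xi=(1-k/\bar k(H))\mathbf 1_{H>E_-}$. The function $\xi$ is bounded on $\{H\le E_+\}$, so $B_t=\eta\int_0^t\mathbb E\xi(z_u)\,du$ is finite.

On a shell $E\in I$, write $\sqrt g=\chi_0+\chi$ with $\chi_0$ constant and $\mu_E(\chi)=0$. We have $\mu_E(\xi)=0$, $\mu_E(\xi^2)\le\sigma^2$ and $\xi\le1$. Thus, with norms in $L^2(\mu_E)$,
$$\mu_E(g\xi)=2\chi_0\,\mu_E(\chi\xi)+\mu_E(\chi^2\xi)\le2\sigma\sqrt{\mu_E(g)}\,\|\chi\|+\|\chi\|^2 .$$
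Integrating over the shells and applying Cauchy–Schwarz,
$$\mathbb E\xi(z_u)\le2\sigma\sqrt{\mathbb P(H(z_u)>E_-)\,J_u}+J_u .$$

Let $\tau_t$ be the time spent above $E_-$ during $[0,t]$. Since $M$ is constant along the path below $E_-$, we have $\eta\tau_t\le D+M_t(z_t)_+$. Hence $\eta\,\mathbb E\tau_t\le D+B_t$. Cauchy–Schwarz in time and (7) now give
$$B\le\sqrt{\frac{\eta\sigma^2(D+B)\Sigma}{\delta}}+\frac{\eta\Sigma}{4\delta}\le\sqrt{\alpha\max(1,B)\,\Sigma}+\frac{\alpha\Sigma}4.\tag{8}$$

**Combining the bounds.** If $B\ge1$, then (6) gives $\Sigma\le4B$. Then (8) gives $B\le(2\sqrt\alpha+\alpha)B\le\frac79B$, which is impossible.

So $B<1$ and $\Sigma\le4\sqrt B$. Now (8) gives $B\le3\alpha^{1/2}B^{1/4}$, that is, $\sqrt B\le(9\alpha)^{1/3}$. Therefore, for all $t$,
$$q_t\le\sqrt{2B_t}\le3\alpha^{1/3},\qquad \eta\,\mathbb E\tau_t\le D+1 .$$

By Lemma 1(iv), the process just analysed is the $\mathbb Q$-process observed from an independent exponential time $\tau$ of rate $\eta$. Letting $t\to\infty$ gives $\eta\,\mathbb E_{\mathbb Q}T_{E_-}\le D+2$. Taking $t=(S(E_+)-S(E))/\eta$ gives
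$$q_t=\mathbb Q(T_E>\tau+t)=\mathbb E_{\mathbb Q}(1-A_E)_+ .$$
The remaining claims follow from (3). ∎

### A.3 Spectral gap of the adiabatic kernel

Both gap proofs use the following observation.

**Lemma 3 (Pairs of levels).** *Let $\pi$ be a finite measure, and let $Y_E\ge0$ be jointly measurable random weights. Suppose $\mathbb P(Y_E\ge y,\ Y_{E'}\ge y)\ge q$ for $\pi\otimes\pi$-almost every $(E,E')$. Then for every $\varphi\in L^2(\pi)$,*
$$\mathbb E\min_b\int Y_E\,(\varphi(E)-b)^2\,d\pi\ \ge\ qy\,\min_b\int(\varphi-b)^2\,d\pi .$$

*Proof.* For $\mathcal G=\{E:Y_E\ge y\}$,
$$\min_b\int_{\mathcal G}(\varphi-b)^2d\pi=\frac1{2\pi(\mathcal G)}\iint_{\mathcal G\times\mathcal G}(\varphi(E)-\varphi(E'))^2\,d\pi\,d\pi .$$
Bound $\pi(\mathcal G)$ by the total mass of $\pi$ and take expectations. ∎

**Reversibility.** Start Algorithm 1 from $x\sim p$. By Lemma 1(i), the path $\omega$ and the offset $u$ have joint law $(ZL)^{-1}w_u\,du\,\mathbb L(d\omega)$. Step 3 resamples $u$ given $\omega$. The kernel is therefore reversible, and
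$$\mathcal E(f)=\frac1{ZL}\int\mathbb L(d\omega)\int_0^Lw_u\,(f(x_u)-F(\omega))^2\,du,\tag{9}$$
where $F$ is the weighted mean of $f$ along the path. Let $\pi(dE)=Z^{-1}e^{-E}W'(E)\,dE$ be the law of $H$, and let $\bar f(E)=\mu_E(f)$.

**Within levels.** Consider a move at a time $u\in[1,L-1]$, with $H(z_u)\in I$ and with no other move within distance one. The intervals $[u-\frac12,u+\frac12]$ around such moves are disjoint. On each of them $w_s\ge w_u/e$, because $k\le E_+\le a/\eta$ at the move and $\eta\le1$.

Each such interval thus contributes at least $w_u(f(x_{u})-f(x_{u-}))^2/(4e)$ to the inner integral in (9). Given the move times, $z_{u-}$ has law $e^{\eta u}\lambda$. A move is isolated with probability $e^{-2}$. Summing over the Poisson process and using (5),
$$\int_I\mathrm{Var}_{\mu_E}(f)\,\pi(dE)\le C\,\mathcal E(f)/\delta.\tag{10}$$

**Between levels.** By (9), (10) and the triangle inequality,
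$$\frac1{ZL}\int\mathbb L(d\omega)\int_0^Lw_u\,\bigl(\bar f(H(z_u))-F\bigr)^2\,\mathbf 1_{H(z_u)\in I}\,du\le C\,\mathcal E(f)/\delta .$$
On the left, keep only the paths that cross $E_+$ before time $L/2$ and reach $E_-$ at most $L/2$ later. Apply Lemma 1(ii) at the first crossing and substitute $du=a\,|dE|/(\eta k)$. The left side is then at least
$$\frac12\,\mathbb E_{\mathbb Q}\min_b\int_IY_E\,(\bar f(E)-b)^2\,\pi(dE),\qquad Y_E=\frac{A_E\,\bar k(E)}{k_{T_E}}\,\mathbf 1\{T_{E_-}\le L/2\}.$$

Each of the following events has $\mathbb Q$-probability at most $1/8$.

- $T_{E_-}>L/2$, by Theorem 1 and Markov's inequality.
- $A_E<1/2$, since its probability is at most $6\alpha^{1/3}$.
- $A_Ek_{T_E}/\bar k>8(1+\sigma^2)$, since by (3) this variable has mean $\mu_E(k^2)/\bar k^2\le1+\sigma^2$.

Outside these events, $Y_E\ge1/(32(1+\sigma^2))$. This bound holds at two given levels simultaneously with probability at least $3/8$. By Lemma 3,
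$$\min_b\int_I(\bar f-b)^2\,d\pi\le C(1+\sigma^2)\,\mathcal E(f)/\delta.\tag{11}$$

Finally, $\gamma\,\mathrm{Var}_pf\le\min_b\mathbb E[(f(x)-b)^2;\,H\in I]$ under the extended target. The right side is the sum of the left sides of (10) and (11). ∎

### A.4 All volumes from one tree

Fix the edge into $i$, and write $a=a_i$. Let $\mathsf F$ and $\mathsf B$ be the sub-probability kernels of its successful forward and backward runs, and let $\varrho$ be the edge weight. Restrict (2) to $x'\in K_i$ and to runs within the time limit, and divide by $E_-^a$:
$$\varrho\;\mathbf 1_{K_{i-a}}(x)\,dx\;\mathsf F_x(dx',d\varrho)=\mathbf 1_{K_i}(x')\,dx'\;\mathsf B_{x'}(dx,d\varrho).\tag{12}$$
The $x'$-marginal of the right side is at most Lebesgue measure on $K_i$. Induction along the tree proves the first inequality of Theorem 3.

Next we estimate the error of one edge. We have $W(E_+)\le E_+^aV_{i-a}$ and $W(E_-)\ge E_-^aV_i$. Hence $D\le a\log(E_+/E_-)+2a$. By Lemma 2, $\alpha\le2\eta\Lambda=\zeta^3$, so Theorem 1 applies.

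Start the forward run from a uniform point of $K_{i-a}$, and put $X=\varrho V_{i-a}/V_i$. Given survival of the initial test, the run has law $\mathbb Q$. On success, the two bounds on $W$ give $X\ge A_{E_-}$. The run can fail in three ways.

- It fails the initial test with probability at most $a\max G/E_+\le\zeta$.
- Exceeding the time limit forces $A_{E_-}<1/2$, which has probability at most $6\zeta$.
- It ends outside $K_i$ with probability at most $3\zeta+1-\nu_{E_-}(K_i)\le4\zeta$. Here we used $\nu_{E_-}(K_i)\ge(1+E_-)^{-d}\ge e^{-\zeta}$.

Adding $\mathbb E(1-A_{E_-})_+\le3\zeta$ gives $\mathbb E(1-X)_+\le14\zeta$. Since $\mathbb EX\le1$ by (12), we get $\mathbb E|X-1|\le28\zeta$.

In the tree, put $A_i=\hat V_i/V_i$. By the first inequality, the law of $x_{i-a}$ weighted by $A_{i-a}$ is at most the uniform law. Therefore
$$\mathbb E|A_i-1|\le\mathbb E|A_{i-a}-1|+\mathbb E\bigl[A_{i-a}|X-1|\bigr]\le\mathbb E|A_{i-a}-1|+28\zeta .$$
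Summing over at most $\Delta$ edges gives $\theta$. The time limit of the edge is $4a_i\Lambda^2/\zeta^3$, and $\sum a_i\le n\Delta$. ∎

### A.5 Unimodal targets

**The ladder.** Put $\Omega_{m+1}=\mathbb B(R)$. Consider the decreasing grid of bodies
$$\Omega_{j+1}\cap e^{s/d}\,\Omega_j,\qquad j=m,\dots,1,\qquad s=\lceil D_0\rceil,\dots,0 .$$
It runs from $\mathbb B(R)$ to $\Omega_1$ and has $N_0\le m(D_0+2)$ members. Each member lies in $e^{1/d}$ times the next, so consecutive volumes differ by a factor of at most $e$.

We thin the grid by a coarse pass of nested sampling, starting from a uniform point of $\mathbb B(R)$. A round at a body $B$ makes $N$ burn-in moves for the uniform law on $B$, and then records $N$ more. The next body $B'$ is the first grid member containing at most half of the recorded points, or $\Omega_1$ if there is none. The next round starts from the first recorded point in $B'$.

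Call a round *good* if the recorded frequency of every grid member is within $1/10$ of its probability. In a good round, $\mathrm{vol}B'/\mathrm{vol}B\ge0.4/e>e^{-2}$, so $B'$ does contain a recorded point. The ratio is at most $0.6$ unless $B'=\Omega_1$. Good rounds therefore reach $\Omega_1$ within $2D_0+1$ rounds, and we stop there in any case. The visited bodies together with the $\Omega_j$ form a ladder.

It remains to bound the probability of a bad round. For a stationary chain with absolute gap at least $1/2$, the frequency of a set over $N$ steps deviates by $t$ or more with probability at most $2e^{-2Nt^2/3}$ (Fan et al., 2021). So if the point after burn-in is uniform given $B$, the round is bad with probability at most $2N_0e^{-N/150}$.

Under the same condition, fix a value of $B'$. On the event that it is chosen, the next starting point has sub-probability density at most $N$ with respect to the uniform law on $B'$. After burn-in, its law is within $N2^{-N}$ of a multiple of that uniform law. The new pair (body, point) is thus within $N_0N2^{-N}$ of a pair whose point is conditionally uniform. The procedure is Markov in this pair, so the errors add over the rounds. Taking $N=C\ell$ makes their sum at most $\varepsilon$.

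**(a).** Put
$$Z_p=\int_Ke^{-U},\qquad \tilde Z=\sum_ib_iV_i,\qquad \pi_i=b_iV_i/\tilde Z,\qquad \tilde p=e^{-\tilde U}/\tilde Z .$$
Then $e^{-1}\le p/\tilde p\le e$. In stationarity, $(i,x)$ has law $b_ih(x)\mathbf 1_{K_i}(x)\,dx/Z_p$. The local step is reversible for this law.

Let $\mathbb T$ be the law of the tree in Theorem 3. Apply (12) to each edge between $i$ and the root. On the event that the backward runs succeed, the pair ($i$, tree) has law
$$Z_p^{-1}\,b_i\,h(x_i)\,\hat V_i\;d\mathbb T .$$
The orbital step resamples $i$ given the tree on this event, and stays in place otherwise. It is therefore reversible and positive semidefinite. So Algorithm 2 is reversible, and its spectrum lies in $[-1/2,1]$.

Let $\bar f_i$ and $\mathrm{Var}_if$ be the mean and variance of $f$ under the uniform law on $K_i$. Let $F$ be the mean of $f$ under the selection probabilities of the tree. Since $1\le h\le e$, the two steps give, respectively,
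$$\sum_i\pi_i\mathrm{Var}_if\le C\mathcal E(f),\qquad \mathbb E_{\mathbb T}\sum_i\pi_iA_i\,(f(x_i)-F)^2\le C\mathcal E(f).$$
By Theorem 3, $\mathbb E_{\mathbb T}[A_i(f(x_i)-\bar f_i)^2]\le\mathrm{Var}_if$. Hence
$$\mathbb E_{\mathbb T}\sum_i\pi_iA_i\,(\bar f_i-F)^2\le C\mathcal E(f).$$
With $\theta=1/8$ we have $\mathbb T(A_i<1/2)\le1/4$ for every $i$. Lemma 3 with $y=q=1/2$ gives $\mathrm{Var}_\pi\bar f\le C\mathcal E(f)$. Altogether,
$$\mathrm{Var}_pf\le e\,\mathrm{Var}_{\tilde p}f=e\Bigl(\sum_i\pi_i\mathrm{Var}_if+\mathrm{Var}_\pi\bar f\Bigr)\le C\mathcal E(f).$$
The time limits in Theorem 3 bound the expected number of moves from every starting point.

**(b).** Grow $J=\lceil\log(4/\varepsilon)\rceil$ independent trees from the root. Keep the one with the largest $\hat Z=\sum_ib_i\hat V_i$, and select $x_i$ from it with probability $b_i\hat V_i/\hat Z$. If $\hat Z=0$, select the origin.

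Except with probability $4^{-J}$, we have $\hat Z\ge\tilde Z/2$. On that event, Theorem 3 shows that the law of the selected point is at most $2J\tilde p\le2eJp$. By (a), a further $C\log(J/\varepsilon)$ iterations of Algorithm 2 bring the total error below $\varepsilon$.

**(c).** Use Theorem 3 with $\theta=c\varepsilon$ and take medians over $C\ell$ independent trees. This estimates all the $V_i$, and hence $\tilde Z$. Finally, $Z_p=\tilde Z/\mathbb E_p[1/h]$. Since $1/h\in[1/e,1]$, its mean can be estimated from $\tilde O(\varepsilon^{-2})$ samples given by (b).

**(d).** Consider a convex body in dimension $d'$ that lies between concentric balls of ratio $\kappa'$. Hit-and-run on it has conductance at least $c/(d'\kappa')$ (Lovász and Vempala, 2006a). It is an average of orthogonal projections, so it is positive semidefinite. By Cheeger's inequality, $C(d'\kappa')^2$ steps make a move.

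The ratio $\kappa$ is preserved by dilations and intersections. This handles all the uniform laws, including the shells of edges with $a=1$.

For $a\ge2$, the law $\mu_E$ on the edge into $i$ is the $x$-marginal of the uniform law on the convex body
$$\{(x,y)\in K_{i-a}\times\mathbb R^{a-1}:\ |y|\le s\,(1-G(x)/E)\}.$$
Its base $K_{i-a}\cap(1+E)K_i$ lies between $\mathbb B(r')$ and $\mathbb B(\kappa r')$ for some $r'$. Take $s\in[r',\kappa r']$ to be the extent of the base along a fixed ray from the origin. The lifted body then lies between balls of radii $r'/\sqrt2$ and $\sqrt2\,\kappa r'$, and its dimension is at most $d+n$. A move draws $y$ given $x$, makes $C\kappa^2(d+n)^2$ hit-and-run steps, and discards $y$. ∎

### A.6 Lower bounds

Under the target proportional to $e^{-\beta U}$, the law of $U$ is proportional to a unit atom at zero plus the density
$$\tfrac12e^{(1/2-\beta)u}\ \text{ on }(0,d/2),\qquad \tfrac32e^{(3/2-\beta)u-d/2}\ \text{ on }(d/2,d).\tag{13}$$

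**Proposition 1.** If $\beta\le3/4$, then (13) shows that $\{U\le d/2\}$ itself has mass at most $Ce^{-cd}$.

Let $\beta\ge3/4$. Write $H=\beta U+|v|^2/2$, and let $\bar p\propto e^{-H}$ be the extended target. Let $z,z'$ be the states before and after the selection; both have law $\bar p$. Except with probability $Ce^{-cd}$, both values of $U$ avoid $[d/4,3d/4]$, and both kinetic energies are within $d/8$ of $d/2$. A crossing then requires $H(z')\ge H(z)+d/8$.

In that case, one of the $N$ bijections $\phi$ satisfies $\bar p(z')\le e^{-d/8}\,\bar p(\phi^{-1}z')$. Since $\phi$ preserves volume, the set of such $z'$ has $\bar p$-measure at most $e^{-d/8}$. A union bound completes the proof. ∎

**Proposition 2.** For a uniform draw at level $E\le d$, the variable $E-U$ is a lifetime censored at $E$. Its hazard rate is $\psi\in\{1/2,3/2\}$ for the first target and $\psi+1/d$ for the second. Levels above $d$ give the same observations as $E=d$.

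Under the first target the lifetime has mean at most $2$. The Kullback–Leibler divergence between the two observations accumulates over the lifetime at rate
$$1/d-\psi\log\bigl(1+1/(d\psi)\bigr)\le d^{-2}.$$
Each draw thus contributes at most $2/d^2$. By the chain rule and Pinsker's inequality, the transcripts of $N$ draws differ by at most $\sqrt N/d$ in total variation.

By (13) and its analogue for $p'$, the mass of the energies above $d/2$ tends to $3/5$ under $p$ and to $3e/(2+3e)>4/5$ under $p'$. The energy of the output is part of the transcript. Accuracy $1/20$ on both targets therefore forces $\sqrt N/d\ge1/10$ for large $d$. ∎
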